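# From local stability to sharp spectral thresholds for synchronization with nonlinear interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamics $\dot{\boldsymbol x}=D^{-1}A\,s(\boldsymbol x)-\boldsymbol x$ with a non-decreasing Lipschitz signal $s$. Couthures, Varma, Lasaulce and Morărescu gave a local stability test for its synchronization equilibria. We correct this test at non-isolated fixed points and extend it to two global results in terms of the second largest eigenvalue $\lambda$ of $D^{-1}A$. For every such signal we find an explicit number $\theta_{\rm g}(s)$ such that, on connected undirected graphs with $\lambda<\theta_{\rm g}(s)$, every solution converges to a synchronization equilibrium. For odd sigmoids satisfying a convexity condition, including $\tanh(Kx)$ with $K>1$, we find a strictly larger threshold below which only two equilibria are stable and almost every solution converges to one of them. For $\tanh(Kx)$ it equals $\operatorname{arcosh}\sqrt K/\sqrt{K(K-1)}$, against the known bound $1/K$. For each signal concerned, both thresholds are optimal in the worst case over graphs.

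**Index Terms:** Multi-agent systems, nonlinear consensus, synchronization, spectral gap, monotone systems.

## I. INTRODUCTION

In many models of opinion formation and collective decision, an agent sees only a distorted version of its neighbors' states [5], [6]. The distortion can sustain disagreement on a connected network. It is then natural to ask how well connected the network must be for agreement to prevail.

Couthures et al. [1] model the distortion by a non-decreasing Lipschitz signal $s$. Their main theorem states that a synchronization equilibrium $c\mathbf 1$ is stable if and only if $(x-c)(s(x)-x)\le0$ near $c$, and asymptotically stable if and only if $c$ is moreover an isolated fixed point. This does not tell whether other stable equilibria exist, or where a typical solution goes. They obtain global convergence for underestimating signals and list other signals as an open direction.

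The closest subsequent result is [2, Theorem 3], which is applied to community detection in [3]. If $s$ is $K$-Lipschitz and $K\lambda<1$, then all equilibria are synchronized. This is sharp when the signal may be chosen adversarially, but it can be far from sharp for a given signal. Earlier, Fontan and Altafini [4] treated smooth odd saturating signals. They showed that equilibria of mixed sign require $\lambda\sup_x s(x)/x\ge1$ and that, for sigmoids and a simple eigenvalue $\lambda$, such equilibria bifurcate at $\lambda s'(0)=1$.

The existence of disagreement equilibria does not imply their stability. Those of $\tanh(Kx)$ are born unstable on a five-agent path [2, Example 1], and their stabilization has been analyzed in the two-community mean-field Ising model [7]. We know of no earlier sharp spectral bound that excludes *stable* disagreement for this signal on all graphs.

Our contributions are the following.

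1. We give the exact local stability criterion (Theorem 1). The condition of [1] is sufficient but not always necessary.
2. For each non-decreasing Lipschitz signal, we determine the optimal bound on $\lambda$ that makes every solution on an undirected network converge to a synchronization equilibrium (Theorem 2). It contains the condition of [2] and can exceed $1/K$ by an arbitrarily large factor.
3. For the sigmoids of Definition 2, we determine the optimal bound on $\lambda$ under which the local test identifies *all* stable equilibria and almost all solutions converge to them (Theorem 3). This is our main result. It covers directed networks and applies in a range where disagreement equilibria can exist.

Section II sets up the model. Section III treats local stability, two-cluster equilibria, global synchronization and almost global synchronization, in that order. Section IV concludes.

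**Notation.** Products of vectors and scalar functions of vectors are taken entrywise, and $\mathbf 1$ is the all-ones vector. We write $\boldsymbol x\le\boldsymbol y$ if $x_i\le y_i$ for all $i$, and $\boldsymbol x\ll\boldsymbol y$ if $x_i<y_i$ for all $i$. The set of fixed points of $s$ is $\mathrm{Fix}(s)$.

## II. PROBLEM FORMULATION

A *network* $\mathcal G$ on $N\ge2$ agents is given by an irreducible nonnegative matrix $A$, that is, by a strongly connected weighted digraph. It is *undirected* if $A$ is symmetric. It is a *simple graph* if, in addition, $A$ has entries in $\{0,1\}$ and zero diagonal, as in [1], [2]. Let $D=\operatorname{diag}(A\mathbf 1)$ and $P=D^{-1}A$.

A *signal* is a non-decreasing map $s:[-1,1]\to[-1,1]$ with a Lipschitz constant $K>0$. We consider

$$\dot{\boldsymbol x}=P\,s(\boldsymbol x)-\boldsymbol x=:\boldsymbol f(\boldsymbol x),\qquad \boldsymbol x\in\mathcal X=[-1,1]^N. \tag{1}$$

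Since $P$ is stochastic, $\mathcal X$ is forward invariant, and stability is understood relative to $\mathcal X$. Multiples of $\mathbf 1$ are called *synchronized*. The synchronization equilibria are the points $c\mathbf 1$ with $c\in\mathrm{Fix}(s)$.

Let $\boldsymbol\pi\gg0$ be the probability vector with $\boldsymbol\pi^\top P=\boldsymbol\pi^\top$. Write $\mathrm E[\boldsymbol u]=\sum_i\pi_iu_i$, with the associated variance and covariance, and set

$$\lambda(\mathcal G)=\max\{\mathrm E[\boldsymbol u\,(P\boldsymbol u)]:\ \mathrm E[\boldsymbol u]=0,\ \mathrm E[\boldsymbol u^2]=1\}.$$

For an undirected network this is the second largest eigenvalue of $P$. In all cases $\lambda(\mathcal G)<1$, because $\mathrm E[\boldsymbol u^2]-\mathrm E[\boldsymbol u\,(P\boldsymbol u)]=\frac12\sum_{i,j}\pi_iP_{ij}(u_i-u_j)^2$.

If $\boldsymbol x$ is a non-synchronized equilibrium and $\boldsymbol y=s(\boldsymbol x)$, then $\boldsymbol x=P\boldsymbol y$ gives

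$$\mathrm E[\boldsymbol x]=\mathrm E[\boldsymbol y],\qquad \operatorname{Cov}(\boldsymbol x,\boldsymbol y)\le\lambda(\mathcal G)\operatorname{Var}(\boldsymbol y),\qquad \operatorname{Var}(\boldsymbol y)>0. \tag{2}$$

System (1) is cooperative, and we use three classical facts about such systems.

- **(M1)** Two solutions with $\boldsymbol x(0)\le\tilde{\boldsymbol x}(0)$ remain ordered (Kamke's theorem, see [8]). Their difference then satisfies $\dot{\boldsymbol\delta}\ge-\boldsymbol\delta$, so $\ll$ is preserved too.
- **(M2)** If $\boldsymbol f(\boldsymbol x(0))\gg0$, the solution is non-decreasing and, being bounded, converges to an equilibrium [8].
- **(M3)** For a $C^1$ vector field on $\mathbb R^N$ whose Jacobians are irreducible with nonnegative off-diagonal entries, Lebesgue-almost every point with a bounded forward orbit has only equilibria as limit points [9, Theorem 4.1].

Fact (M3) applies to (1) when $s\in C^1$ and $s'>0$, after extending $s$ affinely to $\mathbb R$. On undirected networks, Hopfield's energy [10] gives more. We include the argument because $s$ need not be smooth or invertible.

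**Lemma 1.** *On an undirected network, every limit point of every solution of (1) is an equilibrium.*

*Proof.* Along a solution, $\boldsymbol y=s(\boldsymbol x)$ is Lipschitz in time. So is the bounded function

$$W=\sum_i\pi_i\Big(x_iy_i-\int_0^{x_i}s\Big)-\tfrac12\mathrm E[\boldsymbol y\,(P\boldsymbol y)].$$

Since $\pi_iP_{ij}$ is symmetric, $\dot W=-\mathrm E[\dot{\boldsymbol x}\dot{\boldsymbol y}]\le-\mathrm E[\dot{\boldsymbol y}^2]/K$ almost everywhere. Hence $\dot{\boldsymbol y}\in L^2(0,\infty)$. Now $\ddot{\boldsymbol x}=-\dot{\boldsymbol x}+P\dot{\boldsymbol y}$, and the convolution of $\exp(-t)$ with an $L^2$ function tends to zero. Therefore $\boldsymbol f(\boldsymbol x(t))=\dot{\boldsymbol x}(t)\to0$. ∎

## III. ANALYSIS

### A. Local stability of synchronization equilibria

Call $c\in\mathrm{Fix}(s)$ *repelling on the right* if $s(x)>x$ on some nonempty interval $(c,c+\varepsilon)\subset[-1,1]$. Call it *repelling on the left* if $s(x)<x$ on some nonempty interval $(c-\varepsilon,c)\subset[-1,1]$.

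**Theorem 1.** *For any network, any signal and any $c\in\mathrm{Fix}(s)$:*

1. *$c\mathbf 1$ is stable if and only if $c$ is repelling on neither side;*
2. *$c\mathbf 1$ is asymptotically stable if and only if it is stable and $c$ is isolated in $\mathrm{Fix}(s)$.*

*Proof.* Synchronized solutions $u(t)\mathbf 1$ obey $\dot u=s(u)-u$. If $c$ is repelling on one side, solutions starting arbitrarily close to $c$ on that side reach distance $\varepsilon/2$ from $c$. So $c\mathbf 1$ is unstable.

Otherwise, $c$ has arbitrarily small neighborhoods $[\alpha,\beta]$ in $[-1,1]$ with $s(\alpha)\ge\alpha$ and $s(\beta)\le\beta$. These are forward invariant for the scalar equation. By (M1), the cubes $[\alpha,\beta]^N$ are forward invariant for (1), which proves stability.

If $c$ is the only fixed point in such an interval, the scalar solutions from $\alpha$ and $\beta$ tend to $c$. By (M1), the whole cube is attracted to $c\mathbf 1$. Conversely, a non-isolated equilibrium is not attractive. ∎

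**Remark 1.** At isolated fixed points, Theorem 1 agrees with [1, Theorem 1]. In general it does not. Let $s(x)=x+\frac18x^3\sin(\pi/x)$, with $s(0)=0$. This is a signal, since $|s'-1|\le(3+\pi)/8<1$ and $s(\pm1)=\pm1$. Its fixed points $\pm1/n$ make the origin stable. However, $x(s(x)-x)$ takes positive values in every neighborhood of $0$.

### B. Equilibria with two clusters

We next construct the equilibria that will turn out to be extremal.

**Definition 1.** A *splitting pair* is a pair $(a,b)$ with $s(a)<a<b<s(b)$. Its *ratio* is

$$r(a,b)=\frac{b-a}{s(b)-s(a)}\in(0,1).$$

Let $\theta_{\rm g}(s)$ be the infimum of these ratios, with $\theta_{\rm g}(s)=1$ if there is no splitting pair.

Let $p,q>0$ with $p+q<1$. A *$(p,q)$-network* is an undirected network with $\lambda(\mathcal G)=1-p-q$ whose agents are partitioned into $V_1,V_2$ so that

$$\sum_{j\in V_2}P_{ij}=p\quad(i\in V_1),\qquad \sum_{j\in V_1}P_{ij}=q\quad(i\in V_2).$$

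To a splitting pair we associate

$$p=\frac{a-s(a)}{s(b)-s(a)},\qquad q=\frac{s(b)-b}{s(b)-s(a)}. \tag{3}$$

Then $1-p-q=r(a,b)$. By substitution, the state equal to $a$ on $V_1$ and $b$ on $V_2$ is an equilibrium on any $(p,q)$-network.

**Lemma 2.** *A $(p,q)$-network with four agents always exists. If $p,q$ are rational, some simple graph is a $(p,q)$-network.*

*Proof.* Take $V_1=\{1,2\}$ and $V_2=\{3,4\}$, with $A_{12}=(1-p)/p$, $A_{34}=(1-q)/q$, and weight $1/2$ on the four edges between the groups. The eigenvalues of $P$ are $1$, $1-p-q$, $p-1$ and $q-1$.

For rational $p,q$ we use the classical graphs of nets [13]. Choose an integer $k>4/(1-p-q)$ for which $k_1=k(1-p)/p$ and $k_2=k(1-q)/q$ are integers. Choose a prime $n\ge\max(k,k_1,k_2)$. For $t=1,\dots,n$, let $\Pi_t$ average functions on $\mathbb F_n^2$ along the lines of slope $t$. Then

$$H_j=\sum_{t=1}^{j}(n\Pi_t-I)$$

is a symmetric $0$–$1$ matrix with zero diagonal and row sums $j(n-1)$. For $t\ne t'$, the product $\Pi_t\Pi_{t'}$ is the average over the whole plane. On zero-sum vectors, $\sum_{t\le j}\Pi_t$ is therefore an orthogonal projection, and $H_j$ has norm at most $n$ there. Put

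$$A=\begin{pmatrix}H_{k_1}&H_k\\H_k&H_{k_2}\end{pmatrix}.$$

The fractions of neighbors in the opposite block are $p$ and $q$. On vectors constant on each block, $P$ has eigenvalues $1$ and $1-p-q$. The vectors summing to zero on each block form a complementary invariant subspace, on which $P$ has norm at most $2n/(k(n-1))\le4/k<1-p-q$. Thus the eigenvalue $1$ is simple, the graph is connected, and $\lambda(\mathcal G)=1-p-q$. ∎

To use simple graphs we need rational parameters, which the next lemma supplies for every signal.

**Lemma 3.** *If a splitting pair has ratio less than $\theta$, then some splitting pair has ratio less than $\theta$ and rational parameters (3).*

*Proof.* To each splitting pair attach the positive numbers

$$\xi=\frac{a-s(a)}{b-a},\qquad \eta=\frac{s(b)-b}{b-a}.$$

Then $r=1/(1+\xi+\eta)$, $p=\xi r$ and $q=\eta r$. Let $(a_0,b_0)$ be a splitting pair with values $(\xi_0,\eta_0)$. We show that every $(\xi_0,\eta)$ with $0<\eta\le\eta_0$ occurs.

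Set $B(a)=a+(a-s(a))/\xi_0$, so that $B(a_0)=b_0$. Splitting pairs form an open subset of $(-1,1)^2$. Hence there is a maximal interval $(a_1,a_0]$ on which $(a,B(a))$ is a splitting pair, and $(a_1,B(a_1))$ is not one. Along this curve $\xi=\xi_0$.

There is a fixed point $c_0\in(a_0,b_0)$. On the interval, $B$ cannot equal $c_0$, so $B>c_0$. Thus

$$a-s(a)=\xi_0(B(a)-a)\ge\xi_0(c_0-a_0)>0\qquad\text{on }[a_1,a_0].$$

The pair can therefore fail to be splitting at $a_1$ only because $s(B(a_1))=B(a_1)$. So $\eta\to0$ as $a\downarrow a_1$, and continuity gives the claim.

Applying the claim to the signal $x\mapsto-s(-x)$ lets us lower $\xi$ with $\eta$ fixed. All of $(0,\xi_0]\times(0,\eta_0]$ thus occurs, and we choose a rational point close to $(\xi_0,\eta_0)$. ∎

### C. Global synchronization for an arbitrary signal

Every disagreement equilibrium, however many values it takes, contains a splitting pair of small ratio.

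**Proposition 1.** *Let $\boldsymbol x$ be a non-synchronized equilibrium on a network $\mathcal G$. Then there are agents $i,j$ such that $(x_i,x_j)$ is a splitting pair and $r(x_i,x_j)\le\lambda(\mathcal G)$.*

*Proof.* Write $\lambda=\lambda(\mathcal G)$, $\boldsymbol y=s(\boldsymbol x)$, $\boldsymbol g=\boldsymbol y-\boldsymbol x$ and $m=\mathrm E[\boldsymbol y]$. By (2),

$$\mathrm E[\boldsymbol g]=0,\qquad \mathrm E[\boldsymbol g\boldsymbol y]\ge(1-\lambda)\operatorname{Var}(\boldsymbol y)>0. \tag{4}$$

We decompose the law of $\boldsymbol g$ into centered two-point laws, as in the standard proof of Skorokhod's embedding theorem. Let $I=\{i:g_i<0\}$ and $J=\{j:g_j>0\}$, and put $\Gamma=\sum_J\pi_jg_j=\sum_I\pi_i|g_i|>0$. For $(i,j)\in I\times J$ define

$$\omega_{ij}=\pi_i\pi_j|g_i|g_j/\Gamma>0,\qquad \Delta_{ij}=y_j-y_i.$$

Then $\mathrm E[\boldsymbol g\boldsymbol y]=\sum\omega_{ij}\Delta_{ij}$, so some $\Delta_{ij}$ is positive. Discarding the agents with $g_i=0$ and applying the Cauchy–Schwarz inequality gives

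$$\operatorname{Var}(\boldsymbol y)\ge\sum\omega_{ij}\Big(\frac{(y_i-m)^2}{|g_i|}+\frac{(y_j-m)^2}{g_j}\Big)\ge\sum\omega_{ij}\frac{\Delta_{ij}^2}{g_j-g_i}.$$

With (4), this yields

$$\sum\omega_{ij}\Delta_{ij}\Big(1-\frac{(1-\lambda)\Delta_{ij}}{g_j-g_i}\Big)\ge0.$$

The terms with $\Delta_{ij}\le0$ are nonpositive. Hence some pair has $\Delta_{ij}>0$ and $g_j-g_i\ge(1-\lambda)\Delta_{ij}$, that is, $x_j-x_i\le\lambda\Delta_{ij}$. Monotonicity of $s$ gives $x_i<x_j$, and $g_i<0<g_j$ makes the pair splitting. ∎

**Theorem 2.** *For any signal $s$ and any $\theta\in(0,1)$, the following are equivalent.*

- *(a) Every splitting pair has ratio greater than $\theta$.*
- *(b) On every network with $\lambda(\mathcal G)\le\theta$, all equilibria are synchronized.*
- *(c) On every undirected network with $\lambda(\mathcal G)\le\theta$, every solution converges to a synchronization equilibrium.*

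*In particular, these statements hold if $\theta<\theta_{\rm g}(s)$. If $\theta>\theta_{\rm g}(s)$, then (b) and (c) fail on some simple graph.*

*Proof.* Proposition 1 shows that (a) implies (b).

Assume (b). By Lemma 1, the limit set of a solution as in (c) consists of synchronization equilibria. Being compact and connected, it equals $\{c\mathbf 1:c\in C\}$ for an interval $C\subset\mathrm{Fix}(s)$. Suppose $C$ had an interior point $c$. Then $c\mathbf 1$ would be stable by Theorem 1. A solution that accumulates at a stable equilibrium converges to it, a contradiction. So $C$ is a point, and (c) holds.

If (a) fails, (3) and Lemma 2 give a non-synchronized equilibrium on an undirected network with $\lambda(\mathcal G)\le\theta$. So (c) fails. When $\theta>\theta_{\rm g}(s)$, Lemma 3 allows this network to be a simple graph. ∎

**Corollary 1.** *A signal synchronizes all solutions on all connected simple graphs if and only if it has no splitting pair.*

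A globally underestimating signal, meaning one with $x(s(x)-x)\le0$ everywhere, has no splitting pair. So the corollary contains [1, Proposition 3]. It also refines the observation in [2] that disagreement requires unstable fixed points.

**Remark 2.** Since $\theta_{\rm g}(s)\ge\min(1,1/K)$, Theorem 2 contains the condition $K\lambda<1$. To see that the gain is unbounded, fix $-1<\alpha<\beta<1$. Let $s$ equal $-1$ on $[-1,\alpha-\varepsilon]$, the identity on $[\alpha,\beta]$ and $1$ on $[\beta+\varepsilon,1]$, with affine interpolation. Every splitting pair has $a<\alpha$ and $b>\beta$. Hence $\theta_{\rm g}(s)\ge(\beta-\alpha)/2$, while $1/K\to0$ as $\varepsilon\to0$.

For an odd signal with $s(x)>x$ on $(0,c)$ and $s(x)\le x$ on $[c,1]$, the threshold reduces to $\inf_{x>0}x/s(x)$, the constant of [4, Theorem 5].

### D. Almost global synchronization for sigmoidal signals

For $\tanh(Kx)$ with $K>1$ one has $\theta_{\rm g}=1/K$. To go further, we must allow disagreement equilibria and prove that all of them are unstable.

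**Definition 2.** A signal $s$ is a *regular sigmoid* if it is odd and $C^3$, with $s'>0$ and $s'(0)>1$, and if $v=1/s'$ satisfies

$$v''>0\quad\text{and}\quad v'/v''\ \text{ is strictly increasing on }[-1,1].$$

With $u=Kx$, this covers the positive multiples of $\tanh u$, $\arctan u$ and $u/\sqrt{1+u^2}$ that take values in $[-1,1]$ and have $s'(0)>1$. Indeed, $v''>0$ in each case, and $v'/v''$ is a positive multiple of $\tanh 2u$, $u$ and $u(1+u^2)/(1+2u^2)$, respectively.

For a regular sigmoid, $v$ is even and strictly convex, so $s$ is strictly concave on $[0,1]$. Hence $\mathrm{Fix}(s)=\{-c,0,c\}$ for some $c\in(0,1]$, and there is a unique $x_*\in(0,c)$ with $s'(x_*)=1$. Define

$$\theta_{\rm a}(s)=\frac{x_*}{s(x_*)}.$$

Strict concavity gives $\theta_{\rm g}(s)=1/s'(0)<\theta_{\rm a}(s)<1$.

The key step is that the relations (2) alone force the geometric mean of the slopes $s'(x_i)$ above one. The proof uses a majorant with two contact points, a device from the theory of Chebyshev systems [12].

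**Proposition 2.** *Let $s$ be a regular sigmoid, $\boldsymbol x\in\mathcal X$ and $\boldsymbol y=s(\boldsymbol x)$. If $\mathrm E[\boldsymbol x]=\mathrm E[\boldsymbol y]$ and $\operatorname{Cov}(\boldsymbol x,\boldsymbol y)<\theta_{\rm a}(s)\operatorname{Var}(\boldsymbol y)$, then*

$$\mathrm E[\log s'(\boldsymbol x)]>0.$$

*Proof.* Write $\mu=\theta_{\rm a}(s)$ and $m=\mathrm E[\boldsymbol x]$. By oddness we may assume $m\ge0$. Define

$$z(u)=\frac{u-\mu s(u)}{1-\mu}.$$

The hypotheses give $\mathrm E[z(\boldsymbol x)]=m$ and $\operatorname{Cov}(z(\boldsymbol x),\boldsymbol y)<0$. Consequently,

$$\mathrm E\big[T(\boldsymbol y)\,(z(\boldsymbol x)-m)\big]<0\quad\text{for every affine }T\text{ with positive slope}. \tag{5}$$

*Step 1: the contact points.* By the mean value theorem, $v(\tau)=\mu$ for some $\tau\in(0,x_*)$. In particular, $v(0)<\mu$. The function $z$ is odd and

$$z'=\frac{v-\mu}{(1-\mu)v}.$$

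So $z$ decreases on $[-\tau,\tau]$ and increases on each of the two remaining intervals. Moreover, $z(x_*)=0$ and $z(1)\ge1$.

Let $M=z(-\tau)=-z(\tau)>0$. Since $z'\le1$ on $[\tau,x_*]$, we have $M<1$. For $t\in[-M,1]$, let $\chi(t)$ be the unique point of $[\tau,1]$ with $z(\chi(t))=t$.

If $m\ge M$, then $(s(u)-s(\chi(m)))(z(u)-m)\ge0$ for all $u$, contradicting (5). So $0\le m<M$. Set

$$u_+=\chi(m),\qquad u_-=-\chi(-m),\qquad w_\pm=s(u_\pm).$$

Then $z(u_\pm)=m$ and $u_-<-\tau<\tau<u_+$.

*Step 2: a pointwise bound.* On the range of $s$, define $C^2$ functions by $Z(s(u))=z(u)-m$ and $\ell(s(u))=\log v(u)$. At the point $s(u)$,

$$Z'=\frac{v(u)-\mu}{1-\mu},\qquad Z''=\frac{v(u)v'(u)}{1-\mu},\qquad \ell''=v(u)v''(u).$$

Thus $Z(w_\pm)=0$, $Z'(w_\pm)>0$ and $\ell''>0$, and $Z''/\ell''$ is strictly increasing.

Let $L$ be the affine function that agrees with $\ell$ at $w_\pm$, and put $\phi=\ell-L$. By strict convexity, $\phi<0$ on $(w_-,w_+)$ and $\phi>0$ outside $[w_-,w_+]$. The numbers $\kappa_\pm=\phi'(w_\pm)/Z'(w_\pm)$ satisfy $\kappa_-<0<\kappa_+$. The quotient $Q=Z/\phi$ extends continuously, with $Q(w_\pm)=1/\kappa_\pm$.

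We claim that $Q$ is injective. Suppose $Q(w_1)=Q(w_2)=\gamma$ with $w_1\ne w_2$. Then $Z-\gamma\phi$ vanishes at $w_-,w_+,w_1,w_2$, and its derivative vanishes at any point listed twice. By Rolle's theorem, its second derivative $\ell''\,(Z''/\ell''-\gamma)$ has two distinct zeros, which is impossible. Being continuous and injective, with $Q(w_-)<Q(w_+)$, the function $Q$ is increasing.

Let $T$ be the affine function with $T(w_\pm)=\kappa_\pm$. It has positive slope. Both $T$ and $Q$ are increasing, negative at $w_-$ and positive at $w_+$, and $TQ=1$ at these two points. Hence $TQ\le1$ on $[w_-,w_+]$ and $TQ\ge1$ outside. It follows that $TZ-\phi=\phi\,(TQ-1)\ge0$ everywhere. Averaging and using (5),

$$\mathrm E[\ell(\boldsymbol y)]-L(m)=\mathrm E[\phi(\boldsymbol y)]\le\mathrm E[T(\boldsymbol y)Z(\boldsymbol y)]<0. \tag{6}$$

*Step 3: $L(m)\le0$.* For $u>0$, monotonicity of $v'/v''$ and $v'(0)=0$ give

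$$v(u)-\mu<v(u)-v(0)=\int_0^u\frac{v'}{v''}\,v''\le\frac{v'(u)^2}{v''(u)}.$$

Therefore $v'/(v-\mu)$ is positive and decreasing on $(\tau,1]$. On $(-M,M)$, put $\psi(t)=\log v(\chi(t))$. Then $\psi(0)=0$ and

$$\psi'(t)=(1-\mu)\frac{v'(\chi(t))}{v(\chi(t))-\mu}.$$

So $\psi$ is increasing and concave, and

$$\psi(t)+\psi(-t)\le0. \tag{7}$$

Next, $(s\circ\chi)'=G\circ\psi$, where $G(\zeta)=(1-\mu)/(\exp\zeta-\mu)$. The function $G$ is convex and decreasing on $(\log\mu,\infty)$, and $G(0)=1$. By (7), $G(\psi(t))+G(\psi(-t))\ge2$. Integrating over $[0,m]$,

$$w_++w_-=s(\chi(m))-s(\chi(-m))\ge2m.$$

Since $v$ is even, $L(w_\pm)=\psi(\pm m)$, so $L$ is non-decreasing. Hence

$$L(m)\le L\Big(\frac{w_++w_-}{2}\Big)=\frac{\psi(m)+\psi(-m)}2\le0.$$

With (6), this gives $\mathrm E[\log s'(\boldsymbol x)]=-\mathrm E[\ell(\boldsymbol y)]>0$. ∎

We can now classify all stable equilibria, without assuming that they are synchronized.

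**Theorem 3.** *Let $s$ be a regular sigmoid with positive fixed point $c$.*

1. *Let $\mathcal G$ be any network, directed or not, with $\lambda(\mathcal G)<\theta_{\rm a}(s)$. Then $\pm c\mathbf 1$ are asymptotically stable, and the Jacobian at every other equilibrium has a positive eigenvalue. For Lebesgue-almost every initial state in $\mathcal X$, the solution converges to $c\mathbf 1$ or to $-c\mathbf 1$.*
2. *For every $\theta>\theta_{\rm a}(s)$, some simple graph with $\lambda(\mathcal G)<\theta$ has an exponentially stable non-synchronized equilibrium.*

*Proof.* 1) The points $\pm c\mathbf 1$ are asymptotically stable by Theorem 1. The set $\mathcal U$ of all other equilibria is therefore compact. The continuous function $h(\boldsymbol x)=\mathrm E[\log s'(\boldsymbol x)]$ is positive on $\mathcal U$. At the origin this holds because $s'(0)>1$, and elsewhere it follows from (2) and Proposition 2.

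For $\boldsymbol\sigma,\boldsymbol\delta\gg0$, the inequality $t\ge1+\log t$ and the stationarity of $\boldsymbol\pi$ give

$$\sum_{i,j}\pi_iP_{ij}\frac{\sigma_j\delta_j}{\delta_i}\ge1+\mathrm E[\log\boldsymbol\sigma]. \tag{8}$$

This is a form of the Friedland–Karlin inequality [11]. For $\boldsymbol e\in\mathcal U$, let $\rho$ and $\boldsymbol w\gg0$ be the Perron eigenvalue and eigenvector of $P\operatorname{diag}(s'(\boldsymbol e))$. Taking $\boldsymbol\sigma=s'(\boldsymbol e)$ and $\boldsymbol\delta=\boldsymbol w$ in (8) shows that the Jacobian has the eigenvalue $\rho-1\ge h(\boldsymbol e)>0$.

The set $\mathcal U$ is not assumed finite, so we prove convergence by an order argument in the manner of [9].

*Claim A. If $\boldsymbol x(0)\ll\tilde{\boldsymbol x}(0)$ and $\operatorname{dist}(\boldsymbol x(t),\mathcal U)\to0$, then $\boldsymbol\delta=\tilde{\boldsymbol x}-\boldsymbol x$ does not tend to zero.*

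By (M1), $\boldsymbol\delta(t)\gg0$. With $\sigma_i=(s(\tilde x_i)-s(x_i))/\delta_i$, we have $\dot{\boldsymbol\delta}=P(\boldsymbol\sigma\boldsymbol\delta)-\boldsymbol\delta$. So (8) gives

$$\frac{d}{dt}\mathrm E[\log\boldsymbol\delta]\ge\mathrm E[\log\boldsymbol\sigma].$$

If $\boldsymbol\delta\to0$, the lower limit of the right side is at least $\min_{\mathcal U}h>0$. This contradicts $\mathrm E[\log\boldsymbol\delta]\to-\infty$.

*Claim B. If $\boldsymbol e,\boldsymbol e'\in\mathcal U$ and $\boldsymbol e\le\boldsymbol e'$, then $\boldsymbol e=\boldsymbol e'$.*

Suppose not. We have $\boldsymbol e'-\boldsymbol e=P(s(\boldsymbol e')-s(\boldsymbol e))$, with $P$ irreducible and $s$ strictly increasing. Hence $\boldsymbol e\ll\boldsymbol e'$. Take $\rho,\boldsymbol w$ at $\boldsymbol e$ as above. For small $\varepsilon>0$, the point $\boldsymbol u=\boldsymbol e+\varepsilon\boldsymbol w$ satisfies $\boldsymbol u\ll\boldsymbol e'$ and

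$$\boldsymbol f(\boldsymbol u)=\varepsilon(\rho-1)\boldsymbol w+o(\varepsilon)\gg0.$$

By (M1) and (M2), the solution from $\boldsymbol u$ converges to an equilibrium $\boldsymbol e''$ with $\boldsymbol u\ll\boldsymbol e''\le\boldsymbol e'$. Claim A, applied to this solution and the constant solution $\boldsymbol e''$, excludes $\boldsymbol e''\in\mathcal U$. So $\boldsymbol e''=\pm c\mathbf 1$.

Every equilibrium $\boldsymbol x$ lies in $[-c,c]^N$, because $\max_i x_i\le s(\max_i x_i)$ and $\min_i x_i\ge s(\min_i x_i)$. Thus $\boldsymbol e\ll\boldsymbol e''$ excludes $-c\mathbf 1$, and $\boldsymbol e''\le\boldsymbol e'\ne c\mathbf 1$ excludes $c\mathbf 1$. This proves Claim B.

Let $\mathcal W$ be the Borel set of initial states for which $\operatorname{dist}(\boldsymbol x(t),\mathcal U)\to0$. Suppose it contained two points $\boldsymbol x(0)\ll\tilde{\boldsymbol x}(0)$. Every limit point $(\boldsymbol e,\boldsymbol e')$ of $(\boldsymbol x(t),\tilde{\boldsymbol x}(t))$ would lie in $\mathcal U^2$ and satisfy $\boldsymbol e\le\boldsymbol e'$. Claim B would give $\tilde{\boldsymbol x}-\boldsymbol x\to0$, contrary to Claim A. So $\mathcal W$ meets each line parallel to $\mathbf 1$ at most once, and it has measure zero by Fubini's theorem.

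By (M3), or by Lemma 1 in the undirected case, almost every solution has only equilibria as limit points. If such a solution starts outside $\mathcal W$, it accumulates at $c\mathbf 1$ or $-c\mathbf 1$, and hence converges to that point.

2) Choose a rational $\theta'$ with $\theta_{\rm a}(s)<\theta'<\min(\theta,1)$. By continuity, $b/s(b)=\theta'$ for some $b\in(x_*,c)$. The pair $(-b,b)$ is splitting, with rational parameters $p=q=(1-\theta')/2$. Lemma 2 gives a simple graph with $\lambda(\mathcal G)=\theta'$ and an equilibrium taking the two values $\pm b$. The Jacobian there is $s'(b)P-I$, whose eigenvalues are at most $s'(b)-1<0$. ∎

Solving $s'(x_*)=1$ for the hyperbolic tangent gives a closed formula.

**Corollary 2.** *For $s(x)=\tanh(Kx)$ with $K>1$, almost every solution converges to a synchronization equilibrium on every network with*

$$\lambda(\mathcal G)<\frac{\operatorname{arcosh}\sqrt K}{\sqrt{K(K-1)}}.$$

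*No larger constant has this property, even for simple graphs.*

As $K\to\infty$, the constant is asymptotic to $\log(4K)/(2K)$, so it exceeds $1/K$ by an unbounded factor. For the signal $\tanh(20x)$ simulated in [1], it is about $0.1117$, against $0.05$. The example in part 2 is the symmetric two-community state familiar from the Ising model [7]. The new content is part 1: no network, whatever its size, weights or orientation, supports stable disagreement below that threshold.

**Remark 3.** Oddness and concavity on $[0,1]$ do not suffice for the threshold $x_*/s(x_*)$. Consider the odd piecewise affine signal through $(0,0)$, $(0.1,0.5)$, $(0.5,1)$ and $(1,1)$. Its slope crosses $1$ at $x_*=0.5$, where $x_*/s(x_*)=0.5$. The splitting pair $(-0.18,0.54)$ has ratio $0.45$ and $p=0.2625$. At the associated equilibrium, $P\operatorname{diag}(s')$ has spectral radius $1.25(1-p)<1$. Stable disagreement thus occurs at $\lambda(\mathcal G)=0.45$.

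## IV. CONCLUSIONS AND FUTURE WORK

We have completed the local stability theorem of [1] with two global thresholds. For any non-decreasing Lipschitz signal, splitting pairs determine the spectral range in which all solutions on undirected networks synchronize. For regular sigmoids, the point of unit slope determines the larger range in which almost all solutions synchronize, on directed networks as well. Both thresholds are optimal in the worst case over graphs, and a particular graph above them may still synchronize.

We have not treated the boundary case $\lambda(\mathcal G)=\theta_{\rm a}(s)$, or the almost global threshold for signals outside Definition 2, such as biased sigmoids. We also leave open whether every solution synchronizes on directed networks with $\lambda(\mathcal G)<\theta_{\rm g}(s)$.
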